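\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=31mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\D}{\mathcal{D}_\delta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title{The maximal region of analyticity for isolated eigenspaces of parameter-dependent operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study isolated eigenspaces of uniformly elliptic self-adjoint operators that depend affinely on finitely or infinitely many parameters. Given the ellipticity bound and a lower bound $\delta$ for the relative gaps around a finite cluster of eigenvalues, we determine the largest connected open set of complex parameters to which the spectral projection of every such operator extends analytically. No summability is assumed. For summable expansions we obtain an explicit necessary and sufficient condition for analyticity on product regions, which sharpens the main theorem of Grubi\v{s}i\'c, Hakula and Laaksonen. An orthonormal basis of the eigenspace extends to the same maximal set. For consecutive eigenvalues and $\delta\le1$ this basis is bounded by $\exp(Ch/\delta^2)$ within distance $h\le c\delta$ of the real parameter set. Two-parameter examples with a double eigenvalue in the interior of the spectrum show that no choice of real basis improves the order of this exponent.
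\end{abstract}

\section{Introduction}

Eigenvalue problems with many parameters appear when the coefficients of a vibrating system are uncertain or subject to design. Polynomial methods for such problems rely on analytic dependence on the parameters. Their error bounds are governed by the complex region to which the solution extends and by the size of the extension. Individual eigenvalues lose analyticity where they cross, so the natural object to extend is the eigenspace of a cluster that stays away from the remaining spectrum.

For simple eigenvalues an analytic extension was constructed by Andreev and Schwab \cite{AS}. The regularity of the lowest eigenpair has since been studied in \cite{GGKSS}, \cite{CL}, \cite{Bahn} and, for expansions with local supports, in \cite{Nguyen}. Clusters were treated by Grubi\v{s}i\'c, Hakula and Laaksonen \cite{GHL}. They consider $B(y)=B_0+\sum_m y_mB_m$ on $[-1,1]^\infty$, where $B_m$ has relative size at most $\kappa_m$ and $k:=\sum_m\kappa_m<1$. Their main result \cite[Theorem 1]{GHL} extends an eigenspace with relative gap $\delta$ to product regions
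\[
E(\tau):=\{z\in\C^\infty \mid \dist(z_m,[-1,1])<\tau_m \text{ for all } m\}
\]
whose radii satisfy\footnote{We read $\|\kappa\|_{\ell^p}$ in their definition of $\tau_m$ as $\|\kappa\|_{\ell^p}^p$, which is what their proof uses.}
\begin{equation}\label{eq:old}
T:=\sum_m\kappa_m\tau_m<\frac{(1-k)\,\delta}{2(1+\delta)}.
\end{equation}
Later work on clusters includes analytic bases near a multiple eigenvalue \cite{DE}, analytic bases along one parameter \cite{HN}, \cite{Zhang}, and interpolation of eigenspaces on the Grassmannian \cite{ABSY}. To our knowledge, neither the largest region that the hypotheses guarantee nor the best possible size of a global basis has been determined. Some limit on the region is imposed already by $2\times2$ matrices.

\begin{exm}[Avoided crossing]\label{ex:intro}
Let $0<\kappa_1<1$, $\theta=\delta/(2+\delta)$, $c=\kappa_1\sqrt{1-\theta^2}$ and
\[
B(y)=\begin{pmatrix}1+\theta & cy\\ cy&1-\theta\end{pmatrix}.
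\]
The eigenvalues $1\pm(\theta^2+c^2y^2)^{1/2}$ are nonnegative for $|y|\le1/\kappa_1$, and their ratio is at least $1+\delta$ on $[-1,1]$. The eigenspaces branch at $y=\pm\iu\delta/(2\kappa_1\sqrt{1+\delta})$. The one-parameter region of \cite[Proposition 2]{GHL} stops short of these points by the factor $\sqrt{1+\delta}$. The region found below reaches them.
\end{exm}

Our main contribution, Theorem~\ref{thm:main}, is an exact description of the region of analyticity. We construct a connected open set $\D$ to which the eigenspace of every problem with the given ellipticity bound and gap extends, and we show that no larger connected open set has this property. Only uniform ellipticity is needed, and the gap condition is weaker than that of \cite{GHL} unless the cluster consists of the lowest eigenvalues, when the two agree. The proof is a duality argument that turns each point outside $\D$ into a family of $2\times2$ matrices with a singularity arbitrarily close to that point. In the summable setting it follows (Theorem~\ref{thm:product}) that all these eigenspaces extend to $E(\tau)$ if and only if $T<\infty$ and
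\begin{equation}\label{eq:new}
\sum_m\kappa_m|\tau_m-s|\le s,\qquad\text{where } s:=\delta-\frac{(1+\delta)T}{1-k}.
\end{equation}

Our second contribution concerns bases. The canonical basis of \cite{GHL} can degenerate (Example~\ref{ex:canonical}). We show that an orthonormal basis extends to all of $\D$ (Theorem~\ref{thm:basis}). For a cluster of consecutive eigenvalues and $\delta\to0$, the projection stays bounded up to a distance of order $\delta$ from the real parameters, while this basis is shown to stay bounded up to order $\delta^2$. For suitable two-dimensional eigenspaces no real basis does better (Theorem~\ref{thm:lower}). Combined with known interpolation theory, these results give the uniform collocation rate $1/p-1$ for a basis when $\kappa\in\ell^p$ with $p<1$, and twice this rate for each eigenvalue of the cluster.

Several ingredients are classical. The resolvent argument and the transport equation for bases are Kato's \cite{Kato}. Complexified cones and their dual description were used to prove spectral gaps in complex Perron--Frobenius theory by Rugh \cite{Rugh} and Dubois \cite{Dubois}. The lower bound for bases uses truncated coherent states, and its mechanism is their geometric phase \cite{Berry}.

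Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:analyticity} determines the region of analyticity. Bases are treated in Section~\ref{sec:bases} and collocation in Section~\ref{sec:collocation}. Section~\ref{sec:conclusions} lists open questions.

\section{Problem formulation}\label{sec:problem}

\subsection{Multiparametric variational eigenvalue problems}

Let $V\subset H$ be real separable Hilbert spaces, possibly of finite dimension, with dense and compact embedding. Their complexifications carry the same names. All forms, including $(\cdot,\cdot)_H$, are extended \emph{bilinearly}, and $\top$ denotes transposition with respect to $(\cdot,\cdot)_H$. For a bounded, real, symmetric and coercive form $a$ and any bounded form $e$ on $V$ we write
\[
\|u\|_a:=a(u,\bar u)^{1/2},\qquad \|e\|_a:=\sup_{u,v\ne0}\frac{|e(u,v)|}{\|u\|_a\|v\|_a}.
\]

The parameters lie in a real Banach space $X_\R$ with closed unit ball $K$. The parameter set $\Gamma\subset X_\R$ is convex, satisfies $\Gamma=-\Gamma$, spans a dense subspace, and has radius
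\[
k:=\sup_{y\in\Gamma}\|y\|<1.
\]
On the complexification $X$ we let $\|z\|$ be the infimum of $\sum_j|c_j|$ over all finite representations $z=\sum_jc_jx_j$ with $c_j\in\C$ and $x_j\in K$. This norm extends that of $X_\R$ and dominates the norms of the real and imaginary parts.

We consider affine maps $x\mapsto b(x)$ from $X_\R$ to the bounded real symmetric forms on $V$ such that
\begin{equation}\label{eq:elliptic}
b_0:=b(0)\text{ is coercive},\qquad b(x;v,v)\ge0\quad\text{for all } x\in K \text{ and real } v\in V.
\end{equation}
Since $K=-K$, we have $\|b(x)-b_0\|_{b_0}\le1$ on $K$. Hence $(1-k)b_0\le b(y)\le2b_0$ on $\Gamma$, and the complex affine extension of $b$ satisfies
\begin{equation}\label{eq:relative}
\|b(z)-b(y)\|_{b(y)}\le\frac{\|z-y\|}{1-k},\qquad y\in\Gamma,\ z\in X.
\end{equation}
Let $B(z)\colon V\to V^*$ be the operator of $b(z)$. For $y\in\Gamma$ the problem
\begin{equation}\label{eq:evp}
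b(y;u,v)=\mu\,(u,v)_H\quad\forall v\in V
\end{equation}
has eigenvalues $0<\mu_1(y)\le\mu_2(y)\le\dots$, repeated according to multiplicity.

The \emph{summable case} is the choice $\|z\|=\sum_m\kappa_m|z_m|$ and $\Gamma=\prod_m[-1,1]$, with finitely or countably many $\kappa_m>0$ and $k=\sum_m\kappa_m<1$. It is the setting of \cite{GHL}, where $b(y)=b_0+\sum_my_mb_m$ with
\[
b_0(v,v)\ge\alpha_0\|v\|_V^2,\qquad |b_m(u,v)|\le\kappa_m\alpha_0\|u\|_V\|v\|_V.
\]
These inequalities imply \eqref{eq:elliptic}. Conversely, \eqref{eq:elliptic} implies them with $\|\cdot\|_V=\|\cdot\|_{b_0}$ and $\alpha_0=1$.

\begin{rmk}
Every uniformly elliptic affine family on $[-1,1]^\infty$ fits the general setting. Identify $y$ with the form $b(y)-b_0$ and let $X_\R$ be the closed span of these forms in the norm $\|\cdot\|_{b_0}$. If $b(y)\ge\alpha b_0$ on the cube, then $k\le1-\alpha$ by symmetry. This covers diffusion coefficients $a_0+\sum_my_ma_m$ with $\sum_m|a_m|\le ka_0$ pointwise, even if $\sum_m\|a_m\|_{L^\infty}=\infty$.
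\end{rmk}

\subsection{Isolated eigenspaces}

Let $J\subset\N$ be finite and nonempty, with $S:=\#J$ and $\max J<\dim V$. Let $\partial J$ be the set of $n\in\N$ for which exactly one of $n$ and $n+1$ belongs to $J$, and put $r:=\#\partial J$. For consecutive indices $r\le2$. We assume that for some $\delta>0$
\begin{equation}\label{eq:gap}
\mu_{n+1}(y)\ge(1+\delta)\mu_n(y)\qquad\forall n\in\partial J,\ y\in\Gamma.
\end{equation}
The real eigenspace of $\{\mu_j(y)\}_{j\in J}$ is denoted by $U_J(y)$, and the $H$-orthogonal projection onto it by $P_J(y)$. With $X$ and $\Gamma$ fixed, $\mc P(J,\delta)$ is the class of all problems $(V,H,b)$ that satisfy \eqref{eq:elliptic} and \eqref{eq:gap}. Throughout,
\[
\theta:=\frac{\delta}{2+\delta},\qquad\text{so that}\qquad 1+\delta=\frac{1+\theta}{1-\theta}.
\]

In \cite{GHL} the distance from the cluster to the other eigenvalues must be at least $\delta\mu_{\max J}(y)$. This implies \eqref{eq:gap}, and for $J=\{1,\dots,S\}$ the two conditions are the same.

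\subsection{Canonical bases}

The canonical vectors of \cite[Section 2.3]{GHL} are obtained by applying $P_J(y)$ to an eigenbasis of $U_J(0)$. It is stated there that isolation keeps them well conditioned. Projection of a fixed frame is known to break down for general families of subspaces, see \cite[Remark 3.8]{Zhang}. It can also break down under the hypotheses of \cite{GHL}.

\begin{exm}\label{ex:canonical}
Take one parameter, $\kappa_1=1/4$, $t=1+2y$ and
\[
B(y)=I+\frac1{10}\begin{pmatrix}0&0&-t\\0&0&1\\-t&1&0\end{pmatrix}.
\]
The eigenvalues $1$ and $1\pm\frac1{10}\sqrt{1+t^2}$ are positive for $|y|\le4$. The eigenspace $U_{\{2\}}(y)$ is spanned by $(1,t,0)$ and is isolated in the sense of \cite{GHL} with $\delta=1/10$. Since $U_{\{2\}}(-1)\perp U_{\{2\}}(0)$, the canonical vector vanishes at $y=-1$.
\end{exm}

\section{Analyticity of isolated eigenspaces}\label{sec:analyticity}

\subsection{Riesz spectral projection}

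We say that a bounded complex symmetric form $b$, with operator $B$, \emph{splits at $n$} if for some $c>0$ the operator $\omega-B\colon V\to V^*$ is invertible whenever $|\omega|=c$ and the Riesz projection
\[
\Pi_n(b):=\frac1{2\pi\iu}\int_{|\omega|=c}(\omega-B)^{-1}\,d\omega\ \in\mc L(H,V)
\]
has rank $n$. Two such circles give nested projections of equal rank, so $\Pi_n(b)$ does not depend on $c$. By the Neumann series and the local constancy of the rank, the forms that split at $n$ make up an open set on which $\Pi_n$ is analytic. This set is invariant under multiplication by $\lambda\in\C\setminus\{0\}$, and
\begin{equation}\label{eq:scaling}
\Pi_n(\lambda b)=\Pi_n(b)=\Pi_n(b)^\top.
\end{equation}
The next result is a quantitative version of the argument in \cite[Section VII.4]{Kato}.

\begin{prp}\label{prp:local}
Let $a$ be a bounded, real, symmetric and coercive form whose eigenvalues satisfy $\mu_{n+1}\ge(1+\delta)\mu_n$. If $b$ is a complex symmetric form with $\varepsilon:=\|b-a\|_a<\theta$, then $b$ splits at $n$, and $\Delta:=\Pi_n(b)-\Pi_n(a)$ satisfies
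\[
\|\Delta u\|_H\le\frac{\varepsilon}{\theta-\varepsilon}\|u\|_H,\qquad
\|\Delta u\|_a\le\sqrt{2\mu_n}\,\frac{\varepsilon}{\theta-\varepsilon}\|u\|_H .
\]
\end{prp}

\begin{proof}
Let $A$ be the self-adjoint operator of $a$ in $H$. Define $E\in\mc L(H)$ by $(Eu,v)_H=(b-a)(A^{-1/2}u,A^{-1/2}v)$, so that $\|E\|=\varepsilon$. Put $c=(1+\theta)\mu_n$ and $\varrho_j=c/\mu_j$. Then $\varrho_j\ge1+\theta$ for $j\le n$ and $\varrho_j\le1-\theta$ for $j>n$. For $\omega=ce^{\iu\varphi}$ the operator $R=(\omega A^{-1}-I)^{-1}$ therefore has norm at most $1/\theta$. It follows that $\omega-B$ is invertible, and on $H$
\[
(\omega-B)^{-1}=A^{-1/2}(R+RZR)A^{-1/2},\qquad Z:=E(I-RE)^{-1},\quad \|Z\|\le\frac{\varepsilon\theta}{\theta-\varepsilon}.
\]
Invertibility holds along the whole segment from $a$ to $b$, so the Riesz projection has rank $n$. Moreover,
\[
\Delta=\frac1{2\pi}\int_0^{2\pi}\omega A^{-1/2}RZRA^{-1/2}\,d\varphi .
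\]
The mean of $|\varrho_je^{\iu\varphi}-1|^{-2}$ over $\varphi$ is $|1-\varrho_j^2|^{-1}\le\theta^{-1}(1+\varrho_j)^{-1}$. Expansion in eigenvectors of $A$ gives
\[
\frac1{2\pi}\int_0^{2\pi}\|Ru\|_H^2\,d\varphi\le\frac{\|u\|_H^2}\theta,\qquad
\frac c{2\pi}\int_0^{2\pi}\|RA^{-1/2}u\|_H^2\,d\varphi\le\frac{\|u\|_H^2}\theta,
\]
and likewise for the adjoint of $R$. By the Cauchy--Schwarz inequality, $\|\Delta\|\le\varepsilon/(\theta-\varepsilon)$ and $\|A^{1/2}\Delta\|\le\sqrt c\,\varepsilon/(\theta-\varepsilon)$ in $\mc L(H)$. Finally $c\le2\mu_n$.
\end{proof}

\subsection{The region and its dual description}

We pass to homogeneous coordinates and introduce the real convex cones
\[
\widehat K:=\{(t,x)\in\R\times X_\R\mid\|x\|\le t\},\qquad \widehat\Gamma:=\{(t,ty)\mid t>0,\ y\in\Gamma\}.
\]
The second lies in the interior of the first. With all sums finite, define
\begin{align*}
\mc C&:=\Big\{\sum_j(1+w_j)\xi_j\ \Big|\ \xi_j\in\widehat K,\ \sum_j\xi_j\in\widehat\Gamma,\ w_j\in\C,\ |w_j|<\theta\Big\}\subset\C\times X,\\
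\D&:=\{z\in X\mid\lambda(1,z)\in\mc C\text{ for some }\lambda\in\C\}.
\end{align*}
In words, we write a point of $\Gamma$ as a weighted mean of points of $K$ and change each weight by a complex relative amount of modulus less than $\theta$. The new weighted means form $\D$.

\begin{lmm}\label{lmm:cone}
The set $\mc C$ is an open convex cone on which the first coordinate has positive real part. It contains $(1,z)$ whenever $\|z-y\|<\theta(1-\|y\|)$ for some $y\in\Gamma$. The set $\D$ is open and connected and contains $\Gamma$.
\end{lmm}

\begin{proof}
The set $\mc C$ is closed under addition and positive scaling, and $\re(1+w_j)>0$. Let $\xi\in\widehat\Gamma$ and let $g,g'\in\R\times X_\R$ be small. Then $\xi/4\pm g/\theta$ and $\xi/4\pm g'/\theta$ lie in $\widehat K$. Using them with $w=\pm\theta/2$ and $w=\pm\iu\theta/2$ gives $\xi+g+\iu g'\in\mc C$. Thus $\widehat\Gamma$ lies in the interior of $\mc C$. For a general element $\zeta=\sum_j(1+w_j)\xi_j$, put $\xi=\sum_j\xi_j$. For small $\eta>0$,
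\[
\zeta-\eta\xi=\sum_j\Big(1+\frac{w_j}{1-\eta}\Big)(1-\eta)\xi_j\in\mc C,
\]
so $\zeta$ is an interior point too.

Next let $z-y=\sum_jc_jx_j$ with $x_j\in K$, $c_j\ne0$ and $c:=\sum_j|c_j|<\theta(1-\|y\|)$. Put $p_j=(1-\|y\|)|c_j|/c$. Then
\[
(1,z)=(\|y\|,y)+\sum_{j,\pm}\Big(1\pm\frac{c_j}{p_j}\Big)\frac{p_j}2(1,\pm x_j)
\]
is a representation of the required kind, whose unperturbed terms sum to $(1,y)$. Finally, $\D$ is open because $\mc C$ is, and it is the image of the convex set $\mc C$ under the continuous map $(t,z)\mapsto z/t$.
\end{proof}

A \emph{test pair} $(f,\ell)$ consists of two continuous complex affine functions on $X$ such that $f$ is real on $X_\R$, $f(0)>0$, and
\begin{equation}\label{eq:test}
|\ell|\le f\ \text{ on }K,\qquad \re\ell\ge\theta f\ \text{ on }\Gamma.
\end{equation}
Since $f\ge0$ on $K$, we have $f\ge(1-k)f(0)>0$ on $\Gamma$.

\begin{lmm}\label{lmm:dual}
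A point $z\in X$ lies outside $\D$ if and only if $\ell(z)=0$ for some test pair $(f,\ell)$.
\end{lmm}

\begin{proof}
We identify an affine function $\ell$ on $X$ with the linear functional on $\C\times X$ given by $\ell(1,z)=\ell(z)$. For a test pair and $\zeta=\sum_j(1+w_j)\xi_j\in\mc C$,
\[
\re\ell(\zeta)\ge\big(\theta-\max_j|w_j|\big)f\Big(\sum_j\xi_j\Big)>0 .
\]
So $\ell$ has no zero in $\D$.

Conversely, let $z\notin\D$. The complex line $\C(1,z)$ misses the open convex set $\mc C$. By the Hahn--Banach theorem there is a continuous complex linear functional $\ell$ with $\ell(1,z)=0$ and $\re\ell>0$ on $\mc C$. Optimizing over the $w_j$ yields
\[
\re\ell\Big(\sum_j\xi_j\Big)\ge\theta\sum_j|\ell(\xi_j)|\qquad\text{if }\xi_j\in\widehat K,\ \sum_j\xi_j\in\widehat\Gamma .
\]
Hence the two real convex cones
\[
C_1=\Big\{\Big(\sum_j\xi_j,\sigma\Big)\ \Big|\ \xi_j\in\widehat K,\ \sigma<\sum_j|\ell(\xi_j)|\Big\},\qquad
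C_2=\{(\xi,\theta^{-1}\re\ell(\xi))\mid\xi\in\widehat\Gamma\}
\]
are disjoint. The first contains $\widehat K\times(-\infty,0)$ and so has interior points. A second separation gives a nonzero continuous real functional $(\xi,\sigma)\mapsto f(\xi)-c\sigma$ that is nonnegative on $C_1$ and nonpositive on $C_2$. Letting $\sigma\to-\infty$ shows $c\ge0$, and we obtain
\[
f\ge c|\ell|\ \text{ on }\widehat K,\qquad \theta f\le c\re\ell\ \text{ on }\widehat\Gamma.
\]
If $c=0$, then $f$ is nonnegative on $\widehat K$ and vanishes at the interior point $(1,0)$. This forces $f=0$, which is excluded. So we may take $c=1$. Then $f(1,0)\ge|\ell(1,0)|>0$, and the complex linear extension of $f$ forms a test pair with $\ell$.
\end{proof}

\subsection{The maximal region}

\begin{thm}\label{thm:main}
Let $J\subset\N$ be finite and nonempty and let $\delta>0$.
\begin{enumerate}
\item[(i)] For every problem in $\mc P(J,\delta)$ the projection $P_J$ extends to an analytic map $\D\to\mc L(H,V)$. For each $z\in\D$, $P_J(z)$ is a Riesz projection of $B(z)$ of rank $S$.
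\item[(ii)] Let $Y$ be the closed complex span of a subset of $\Gamma$, for instance $Y=X$. Let $\Omega$ be a connected open subset of $Y$ with $0\in\Omega$ and $\Omega\not\subset\D$. Then there is a problem in $\mc P(J,\delta)$, with $\dim V=1+\max J$, for which no analytic function on $\Omega$ agrees with $P_J$ on $\Gamma\cap\Omega$.
\end{enumerate}
Thus $\D$ is the largest connected open subset of $X$ containing $\Gamma$ to which $P_J$ extends analytically for all problems in $\mc P(J,\delta)$.
\end{thm}

\begin{proof}
(i) Let $z\in\D$. After scaling, $\lambda(1,z)=\sum_j(1+w_j)p_j(1,x_j)$ with $\lambda\ne0$, $x_j\in K$, $p_j\ge0$, $\sum_jp_j=1$ and $y:=\sum_jp_jx_j\in\Gamma$. As $b$ is affine,
\[
b(y)=\sum_jp_jb(x_j),\qquad \lambda b(z)-b(y)=\sum_jw_jp_jb(x_j).
\]
The forms $b(x_j)$ are nonnegative, so the Cauchy--Schwarz inequality gives
\[
\sum_jp_j|b(x_j;u,v)|\le\sum_jp_j\,b(x_j;u,\bar u)^{1/2}b(x_j;v,\bar v)^{1/2}\le\|u\|_{b(y)}\|v\|_{b(y)}.
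\]
Hence $\|\lambda b(z)-b(y)\|_{b(y)}\le\max_j|w_j|<\theta$. By Proposition~\ref{prp:local} the form $\lambda b(z)$, and therefore $b(z)$, splits at every $n\in\partial J$. The required extension is
\begin{equation}\label{eq:PJ}
P_J(z):=\sum_{n\in\partial J\cap J}\Pi_n(b(z))-\sum_{n\in\partial J\setminus J}\Pi_n(b(z)).
\end{equation}
It is the Riesz projection for the eigenvalues with indices in $J$, when the eigenvalues of $B(z)$ are ordered by modulus and counted with algebraic multiplicity.

(ii) Take $z^0\in\Omega\setminus\D$ and a test pair with $\ell(z^0)=0$. We first perturb the pair. Fix a nonzero $y^1\in\Gamma\cap Y$ and a real linear functional $\psi$ with $|\psi|\le1$ on $K$ and $\psi(y^1)\ne0$. With $\eta=(1-\theta)/4$, $t>0$ and $c\in\C$, $|c|\le1$, put
\[
f_t=f+t,\qquad\ell_t=\ell+t(1-2\eta+c\eta\psi).
\]
This is a test pair with $f_t-|\ell_t|\ge t\eta$ on $K$. Since $\ell_t(0)\ne0$, we can choose $c=c(t)$ so that $\ell_t(y^1)/\ell_t(0)\notin\R$. The affine function $\ell$ is not constant on the line $\C z^0$, so for small $t$ the function $\ell_t$ has a zero on that line close to $z^0$. We fix $t$ so that this zero lies in $\Omega$, and we write $(f,\ell)$ for the perturbed pair.

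Write $\ell=\alpha+\iu\beta$ with affine functions $\alpha,\beta$ that are real on $X_\R$. Let $n=\max J$, $V=H=\R^{n+1}$, $\nu_j=(1+\delta)^{j-n}t\eta$ and
\[
B(x)=\diag(\nu_1,\dots,\nu_{n-1})\oplus
\begin{pmatrix}f(x)+\alpha(x)&\beta(x)\\ \beta(x)&f(x)-\alpha(x)\end{pmatrix}.
\]
The last block has eigenvalues $f\pm|\ell|$, which are at least $t\eta$ on $K$. On $\Gamma$ their ratio is at least $(1+\theta)/(1-\theta)=1+\delta$. So the problem belongs to $\mc P(J,\delta)$. On $\Gamma$ the last block of $P_J$ is
\[
Q=\frac12I-\frac1{2|\ell|}\begin{pmatrix}\alpha&\beta\\ \beta&-\alpha\end{pmatrix}.
\]
Thus $g:=Q_{22}-Q_{11}+2\iu Q_{12}$ equals $(\alpha-\iu\beta)/|\ell|$ there, and
\begin{equation}\label{eq:branch}
g^2\ell=\alpha-\iu\beta .
\end{equation}

Suppose that $P_J$, and hence $g$, extends analytically to $\Omega$. The set $\Gamma$ contains all sufficiently small real combinations of any finitely many of its elements. So \eqref{eq:branch} holds, in a fixed ball around $0$, on the complex span of any finite subset of $\Gamma\cap Y$. By density and the identity theorem it holds on $\Omega$. Consequently $\alpha-\iu\beta$ vanishes on a nonempty relatively open part of the hyperplane $\{\ell=0\}\cap Y$. It is therefore a constant multiple of $\ell$ on $Y$. At real points $\alpha-\iu\beta=\bar\ell$, so $\ell(y^1)/\ell(0)$ is real. This contradicts the choice of $c$.
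\end{proof}

\subsection{Analyticity in one parameter}

\begin{cor}\label{cor:one}
In the summable case with a single parameter, $z\in\D$ if and only if for some $y\in[-1,1]$
\[
2\kappa_1|z-y|<\theta\big((1-\kappa_1y)|1+\kappa_1z|+(1+\kappa_1y)|1-\kappa_1z|\big).
\]
\end{cor}

\begin{proof}
The cone $\widehat K$ is generated by $(1,\pm1/\kappa_1)$. Collecting the contributions to each generator, we may restrict the definition of $\mc C$ to one positive multiple of each. So $z\in\D$ exactly when $\lambda(1\pm\kappa_1z)=(1+w_\pm)(1\pm\kappa_1y)$ for some $\lambda\in\C$, $y\in[-1,1]$ and $|w_\pm|<\theta$. Eliminating $\lambda$ gives
\[
2\kappa_1(z-y)=w_+(1+\kappa_1y)(1-\kappa_1z)-w_-(1-\kappa_1y)(1+\kappa_1z).
\]
This is solvable with $|w_\pm|<\theta$ precisely under the stated condition.
\end{proof}

The choice $y=0$ shows that $\D$ contains the open segment between the two branch points of Example~\ref{ex:intro}.

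\subsection{Analyticity in a countable number of parameters}

We now decide which product regions are regions of analyticity. The sequences supported in $\{1,\dots,M\}$ are identified with $\C^M$.

\begin{thm}\label{thm:product}
In the summable case, let $\tau_m>0$ and $T=\sum_m\kappa_m\tau_m$. For every finite nonempty $J$ and $\delta>0$ the following are equivalent.
\begin{enumerate}
\item[(a)] $E(\tau)\subset\D$.
\item[(b)] For every problem in $\mc P(J,\delta)$ and every $M$, the projection $P_J$ extends analytically from $[-1,1]^M$ to $E(\tau)\cap\C^M$.
\item[(c)] $T<\infty$ and \eqref{eq:new} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main}(i) shows that (a) implies (b).

Assume (b). By Theorem~\ref{thm:main}(ii), $E(\tau)\cap\C^M\subset\D$ for all $M$. For signs $\epsilon_m=\pm1$ put
\[
g_\epsilon(z):=\frac{1+\sum_m\epsilon_m\kappa_mz_m}{1+\sum_m\epsilon_m\kappa_m},
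\]
and let $g$ be this function when all signs are $-1$. Both are nonnegative on $K$, and for $y\in\Gamma$
\[
g_\epsilon(y)\le1+\frac{\sum_m\kappa_m(1-y_m)}{1-k}=g(y).
\]
Let $f=(1+\delta)g+g_\epsilon$ and $\ell=(1+\delta)g-g_\epsilon$. Since $\ell-\theta f=(1+\theta)(g-g_\epsilon)$, this is a test pair. By Lemma~\ref{lmm:dual} and $\ell(0)>0$, the function $\ell$ is positive at the real points of the convex set $E(\tau)\cap\C^M$. Hence $\ell(1+\tau_1,\dots,1+\tau_M,0,\dots)\ge0$. When all signs are $-1$ this gives $T\le1-k$. For general signs, letting $M\to\infty$ gives
\[
(1+\delta)\Big(1-\frac T{1-k}\Big)\ge1+\frac{\sum_m\epsilon_m\kappa_m\tau_m}{1+\sum_m\epsilon_m\kappa_m}.
\]
The left side is $1+s$, so $\sum_m\epsilon_m\kappa_m(\tau_m-s)\le s$. Maximizing over the signs yields (c).

Assume (c). Take a test pair, normalized as
\[
f(z)=1+\sum_m\kappa_mf_mz_m,\qquad\ell(z)=\ell_0+\sum_m\kappa_m\ell_mz_m,
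\]
and put $a=|\ell_0|$, $p_m=|\ell_m|$, $q_m=|f_m|$. Evaluating \eqref{eq:test} at the points of $K$ whose only nonzero coordinate is $x_m=\pm1/\kappa_m$ gives $|\ell_0\pm\ell_m|\le1\pm f_m$. Therefore
\begin{equation}\label{eq:polygon}
a,p_m,q_m\le1,\qquad p_m+q_m\le1+a .
\end{equation}
For $y\in\Gamma$ we also have
\begin{equation}\label{eq:twobounds}
|\ell(y)|\ge a-\sum_m\kappa_mp_m,\qquad|\ell(y)|\ge\theta\Big(1-\sum_m\kappa_mq_m\Big)\ge\theta(1-k).
\end{equation}
We claim that $\sum_m\kappa_m\tau_mp_m\le|\ell(y)|$. Put $u=T/(1-k)$. If $u\le\theta$, the claim follows from $p_m\le1$ and \eqref{eq:twobounds}. If $u>\theta$, then $0\le s<\theta<u$, so $\alpha=(u-s)/2$ and $\beta=(u+s)/2$ are positive. They satisfy
\[
\alpha+\frac\beta\theta=\frac{(1+\delta)u+s}\delta=1.
\]
For $c,c'\ge0$, \eqref{eq:polygon} implies
\[
cp_m+c'q_m\le\max(c,c')+a\min(c,c')=\frac{1+a}2(c+c')+\frac{1-a}2|c-c'|.
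\]
We take $c=\tau_m+\alpha$ and $c'=\beta$, multiply by $\kappa_m$ and sum. By \eqref{eq:new} and $T+ku=u$,
\[
\sum_m\kappa_m\big((\tau_m+\alpha)p_m+\beta q_m\big)\le\frac{1+a}2u+\frac{1-a}2s=a\alpha+\beta .
\]
Rearranging and using \eqref{eq:twobounds} proves the claim:
\[
\sum_m\kappa_m\tau_mp_m\le\alpha\Big(a-\sum_m\kappa_mp_m\Big)+\beta\Big(1-\sum_m\kappa_mq_m\Big)\le|\ell(y)|.
\]
Now let $z\in E(\tau)$, which lies in $X$ because $T<\infty$. Choose $y\in\Gamma$ with $|z_m-y_m|<\tau_m$ for all $m$. Either all $p_m$ vanish and $\ell(z)=\ell(y)$, or $|\ell(z)-\ell(y)|<\sum_m\kappa_m\tau_mp_m\le|\ell(y)|$. In both cases $\ell(z)\ne0$, and Lemma~\ref{lmm:dual} gives (a).
\end{proof}

\begin{rmk}
The proof shows that $T\le\theta(1-k)$ is sufficient, whereas \eqref{eq:old} reads $T<\theta(1-k)/(1+\theta)$. On the other hand, \eqref{eq:new} implies $T-ks\le s$, that is, $T\le\theta(1-k^2)/(1+k\theta)$. For product regions and equal $\delta$, the bound \eqref{eq:old} is thus never optimal, but it is within a factor $2$ of the optimum. Beyond product regions the gain is unbounded. By Lemma~\ref{lmm:cone}, $\D$ contains the ball of radius $\theta$ about the origin, however close $k$ is to $1$.
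\end{rmk}

\section{Analytic bases}\label{sec:bases}

Put $d:=\theta(1-k)$ and $\Gamma_h:=\{z\in X\mid\dist(z,\Gamma)<h\}$. These sets are convex, and by Lemma~\ref{lmm:cone} we have $(1,z)\in\mc C$ for $z\in\Gamma_d$. On $\Gamma_{d/2}$, \eqref{eq:relative} allows us to apply Proposition~\ref{prp:local} with $\varepsilon<\theta/2$ to each term of \eqref{eq:PJ}. Together with Cauchy's estimate this gives, in $\mc L(H)$,
\begin{equation}\label{eq:Pbounds}
\|P_J(z)\|\le1+r\le2r\ \text{ on }\Gamma_{d/2},\qquad\|P_J'(z)\zeta\|\le\frac{8r}d\|\zeta\|\ \text{ on }\Gamma_{d/4}.
\end{equation}
Since $\mu_n(y)\le2\mu_n(0)$, the map $P_J$ is also bounded in $\mc L(H,V)$ on $\Gamma_{d/2}$.

\subsection{An orthonormal basis on the maximal region}

We regard a basis as an operator $\C^S\to V$ whose columns are the basis vectors. In this section its norm is taken in $\mc L(\C^S,H)$.

\begin{thm}\label{thm:basis}
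For every problem in $\mc P(J,\delta)$ there is an analytic map $F\colon\D\to\mc L(\C^S,V)$, real on $\Gamma$, with $F^\top F=I$ and $FF^\top=P_J$. It satisfies
\begin{equation}\label{eq:upper}
\|F(z)\|\le\exp\big(330\,r^2h/d^2\big),\qquad z\in\Gamma_h,\quad0<h\le d/4 .
\end{equation}
If $S=1$, then $\|F(z)\|\le2$ on $\Gamma_{d/2}$.
\end{thm}

\begin{proof}
Fix $z\in\D$. On the open set $O=\{t\in\C\mid tz\in\D\}$ put $Q(t)=P_J(tz)$ and consider Kato's equation \cite[Section II.4.2]{Kato} in $\mc L(H)$,
\begin{equation}\label{eq:kato}
W'=[Q',Q]\,W,\qquad W(0)=I .
\end{equation}
The set $\Lambda=\{\lambda\in\C\mid\lambda(1,z)\in\mc C\}$ is nonempty and convex. For $\lambda\in\Lambda$ the segment from $(1,0)$ to $\lambda(1,z)$ lies in $\mc C$. Hence
\[
t_\lambda(\sigma)=\frac{\sigma\lambda}{1-\sigma+\sigma\lambda},\qquad0\le\sigma\le1,
\]
is a path from $0$ to $1$ in $O$. Since $\Lambda$ is convex, all these paths are homotopic in $O$. By the monodromy theorem, continuation of \eqref{eq:kato} along them leads to one invertible operator $W_z$ at $t=1$. As $\mc C$ is open, a fixed $\lambda$ serves for all points near $z$. Along $t_\lambda$ the coefficient of the equation is continuous in $(\sigma,z)$ and analytic in $z$. The Picard series therefore converges locally uniformly, and $z\mapsto W_z$ is analytic.

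From $Q^2=Q$ we get $Q'=[[Q',Q],Q]$. So $QW$ and $WQ(0)$ solve the same initial value problem and are equal. By \eqref{eq:scaling} we have $[Q',Q]^\top=-[Q',Q]$, and thus $W^\top W=I$. Let $F_0$ be a real orthonormal basis of $U_J(0)$ and put $F(z):=W_zF_0=P_J(z)W_zF_0$. Then $F$ is analytic with values in $\mc L(\C^S,V)$ and satisfies both identities.

On $\Gamma_d$ we may take $\lambda=1$. In particular $W_x$ is real and orthogonal for real $x\in\Gamma_d$. For $z\in\Gamma_{d/4}$ we have $\|z\|\le1$, so \eqref{eq:Pbounds} and Gronwall's inequality give
\[
\log\|W_z\|\le32r^2/d .
\]
This proves \eqref{eq:upper} for $h\ge d/8$. For $h<d/8$, write $z=x+\iu x'\in\Gamma_h$ with $x,x'$ real, so that $x\in\Gamma_h$ and $\|x'\|<h$. Put $R=d/(8h)>1$. Then $x+tx'\in\Gamma_{d/4}$ for $|t|\le R$. The function $t\mapsto\log\|W_{x+tx'}\|$ is subharmonic, is at most $32r^2/d$, and vanishes for real $t$. In the upper half of the disc $|t|<R$, the harmonic measure of the arc at $t=\iu$ is $\frac4\pi\arctan(1/R)$. Hence
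\[
\log\|W_z\|\le\frac4{\pi R}\cdot\frac{32r^2}d\le\frac{330\,r^2h}{d^2}.
\]
If $S=1$, then $r\le2$ and $\|F\|^2=\|FF^\top\|=\|P_J\|\le4$ on $\Gamma_{d/2}$.
\end{proof}

\subsection{A lower bound for all real bases}

The growth in \eqref{eq:upper} cannot be avoided by another construction, or by giving up orthogonality.

\begin{thm}\label{thm:lower}
Consider the summable case with at least two parameters. Let $\rho=\frac12\min(\kappa_1,\kappa_2)$ and $0<\delta\le\rho$. There are a set $J$ of two consecutive indices and a problem in $\mc P(J,\delta)$, isolated with parameter $\delta$ also in the sense of \cite{GHL}, with the following property. If $0<h\le1$ and $g\colon\Gamma_h\to H$ is analytic, and if $g(y)$ is a real vector of $U_J(y)$ with $\|g(y)\|_H\ge1$ for all $y\in\Gamma$, then
\[
\sup_{z\in\Gamma_h}\|g(z)\|_H\ge\frac1{\sqrt2}\exp\Big(\frac{\rho^2h}{4\delta^2}\Big).
\]
\end{thm}

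\begin{proof}
Put $q=\rho^2/\delta^2\ge1$ and $N=\lceil q\rceil\le2q$. For $w\in\C$ define $C(w)\colon\C^{N+1}\to\C^N$ by
\[
(C(w)v)_j=\delta\sqrt{j+1}\,v_{j+1}-wv_j,\qquad0\le j<N .
\]
Its kernel is spanned by $v(w):=\big((w/\delta)^j/\sqrt{j!}\big)_{j=0}^N$. For $u\in\C^N$, with $u_N:=0$, expansion of the squares gives
\[
\|C(w)^*u\|^2=\delta^2\|u\|^2+\sum_{j=0}^{N-1}\big|\delta\sqrt{j+1}\,u_{j+1}-wu_j\big|^2 .
\]
So all $N$ singular values of $C(w)$ are at least $\delta$. Let $w(z)=\rho(z_1+\iu z_2)$, and for real $x$ let
\[
B(x)=\begin{pmatrix}I&C(w(x))^*\\C(w(x))&I\end{pmatrix}.
\]
We view this Hermitian matrix as a real symmetric operator on $V=H=\R^{4N+2}$ through the identification $\iota(a,a')=a+\iu a'\in\C^{2N+1}$. For $x\in K$ we have $\|C(w(x))\|\le\delta\sqrt N+\frac12\le\sqrt2\rho+\frac12<1$, because $\rho<\frac14$. Thus \eqref{eq:elliptic} holds. The real operator has the double eigenvalue $1$, and $2N$ eigenvalues on either side at distance at least $\delta$. Hence $J=\{2N+1,2N+2\}$ is isolated as claimed, and $\iota U_J(y)=\C\,(v(w(y)),0)$.

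Extend $\iota$ complex linearly to $\C^{4N+2}$, where it has norm $\sqrt2$. Let $g$ be as in the statement, with supremum $M<\infty$, and let $\phi$ be the component of $\iota g$ with index $0$. The identity
\[
\iota g(z)=\phi(z)\,\big(v(w(z)),0\big)
\]
holds on $[-1,1]^2$. Both sides are analytic, so it holds on $\Gamma_h\cap\C^2$. Therefore $|\phi(z)|\,\|v(w(z))\|$ is at most $\sqrt2M$ on $\Gamma_h\cap\C^2$ and at least $1$ on $[-1,1]^2$.

For $\zeta\ne0$ put $z(\zeta)=\big(\frac12(\zeta+\zeta^{-1}),\frac1{2\iu}(\zeta-\zeta^{-1})\big)$, so that $w(z(\zeta))=\rho\zeta$. If $|\zeta|=e^\sigma$ with $|\sigma|\le h/2$, then each coordinate of $z(\zeta)$ is within $\sinh|\sigma|<h$ of $[-1,1]$, and so $z(\zeta)\in\Gamma_h$. Let $m(\sigma)$ be the mean of $\log|\phi(z(\zeta))|$ over the circle $|\zeta|=e^\sigma$. By Jensen's formula for an annulus, $m$ is convex, and $m'(0)$ is the winding number of $\phi(z(\zeta))$ along $|\zeta|=1$. This number is zero, because the circle is mapped into the real square, where $\phi$ has no zeros. Hence $m(h/2)\ge m(0)$. Since $\|v(w)\|$ depends only on $|w|$, we conclude that
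\[
2M^2\ge\frac{\|v(\rho e^{h/2})\|^2}{\|v(\rho)\|^2}=\frac{e_N(qe^h)}{e_N(q)},\qquad e_N(q):=\sum_{j=0}^N\frac{q^j}{j!}.
\]
By convexity of the exponential, the quotient is at least $\exp\big(hq\,e_{N-1}(q)/e_N(q)\big)$. As $q\le N$, the last term of $e_N(q)$ is at most the preceding one, so $e_N(q)\le2e_{N-1}(q)$. Thus $2M^2\ge e^{hq/2}$.
\end{proof}

Fix $\kappa$ with at least two entries and consider all clusters of consecutive eigenvalues. Theorems~\ref{thm:basis} and~\ref{thm:lower} show that, in the worst case, the logarithm of the best bound on $\Gamma_h$ for a real orthonormal basis is of exact order $h/\delta^2$ when $\delta$ is small and $C(\kappa)\delta^2\le h\le d/4$. On the same sets the projection has norm at most $3$.

\section{Stochastic collocation on sparse grids}\label{sec:collocation}

We remain in the summable case. Let $\chi_0,\chi_1,\dots$ be distinct points of $[-1,1]$ such that the Lebesgue constant of the first $n$ points is at most a fixed power of $n$. The real projections of Leja points on the unit disc are an example \cite{CCS14}. For a finite monotone (downward closed) set $\mc A$ of finitely supported multi-indices, let $\mc I_{\mc A}$ denote interpolation in the span of $\{y^\alpha\}_{\alpha\in\mc A}$ at the $\#\mc A$ points $(\chi_{\alpha_m})_m$, $\alpha\in\mc A$. We quote the following result of Chkifa, Cohen and Schwab.

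\begin{prp}[\cite{CCS15}]\label{prp:ccs}
Let $\kappa\in\ell^p$ with $0<p<1$, and let $v$ be a bounded analytic map from $\Gamma_h$ to a Hilbert space, for some $h>0$. Then there are nested monotone sets with $\#\mc A_N=N$ such that
\[
\sup_{y\in\Gamma}\|v(y)-\mc I_{\mc A_N}v(y)\|\le CN^{-(1/p-1)} .
\]
\end{prp}

The hypothesis in \cite{CCS15} is analyticity, with a common bound, near all products of Bernstein ellipses whose parameters $\rho_m>1$ satisfy $\sum_m\kappa_m(\rho_m-1)\le\varepsilon$. It holds here with $\varepsilon=h/2$, since the $m$th ellipse lies at distance less than $\rho_m-1$ from $[-1,1]$.

Evaluating $F$ requires the solution of \eqref{eq:kato}. The usual substitute is repeated projection, see \cite{Zhang} and its references. For an integer $L>8r/d$ we put
\[
G_L(z):=P_J(z)\,P_J\big(\tfrac{L-1}Lz\big)\cdots P_J\big(\tfrac1Lz\big)F_0 .
\]
One evaluation takes $L$ solutions of \eqref{eq:evp}. The same formula with $L=1$ gives the canonical vectors.

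\begin{cor}\label{cor:collocation}
Consider a problem in $\mc P(J,\delta)$ in the summable case, with $\kappa\in\ell^p$ and $0<p<1$. Let $G=F$, or $G=G_L$ with $L>8r/d$. Then $G(y)$ is a basis of $U_J(y)$ for every $y\in\Gamma$, and there are nested monotone sets with $\#\mc A_N=N$ such that
\[
\sup_{y\in\Gamma}\|G(y)-\mc I_{\mc A_N}G(y)\|_{\mc L(\R^S,V)}\le CN^{-(1/p-1)} .
\]
Write $J=\{j_1<\dots<j_S\}$. For large $N$ the range of $\mc I_{\mc A_N}G(y)$ has dimension $S$, and the Ritz values $\tilde\mu_1(y)\le\dots\le\tilde\mu_S(y)$ of \eqref{eq:evp} on it satisfy
\[
\sup_{y\in\Gamma}\max_i|\tilde\mu_i(y)-\mu_{j_i}(y)|\le CN^{-2(1/p-1)} .
\]
Here $C$ does not depend on $N$.
\end{cor}

\begin{proof}
Let $y\in\Gamma$. By \eqref{eq:Pbounds}, two consecutive projections $P_1,P_2$ in the sequence $P_J(iy/L)$, $0\le i\le L$, differ by at most $\gamma:=8r/(dL)<1$. For $u=P_1u$,
\[
\|P_2u\|_H^2=\|u\|_H^2-\|(P_1-P_2)u\|_H^2\ge(1-\gamma^2)\|u\|_H^2 .
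\]
So the singular values of $G_L(y)\colon\R^S\to H$ lie in $[(1-\gamma^2)^{L/2},1]$. Those of $F(y)$ equal $1$. Both maps are bounded and analytic on $\Gamma_{d/4}$ with values in $V^S$, and Proposition~\ref{prp:ccs} gives the first estimate.

Write $P=P_J(y)$, $\tilde G=\mc I_{\mc A_N}G(y)$ and $\varepsilon=N^{-(1/p-1)}$. For large $N$ the map $P\tilde G\colon\R^S\to U_J(y)$ has an inverse that is bounded uniformly in $y$. The range of $\tilde G$ is then $\{u+Zu\mid u\in U_J(y)\}$, where
\[
Z=(I-P)(\tilde G-G(y))(P\tilde G)^{-1},\qquad\|Zu\|_V\le C\varepsilon\|u\|_H .
\]
The vector $Zu$ is orthogonal to $U_J(y)$ both in $H$ and with respect to $b(y)$. The Rayleigh quotient of $u+Zu$ is therefore
\[
\frac{b(y;u,u)+b(y;Zu,Zu)}{\|u\|_H^2+\|Zu\|_H^2},
\]
which differs from that of $u$ by at most $C\varepsilon^2$. The min-max principle on $U_J(y)$ gives the second estimate.
\end{proof}

If $\kappa_m\lesssim m^{-\varsigma}$ with $\varsigma>1$, the basis converges uniformly at every rate below $\varsigma-1$. The eigenvalues converge at twice that rate, including at crossings inside the cluster. For comparison, \cite[Theorem 2]{GHL} gives mean square rates below $(\varsigma-3-2\log4)/2$ for the canonical vectors on Gauss--Legendre grids. The better exponent is due to \cite{CCS15}. What is added here is a basis that meets the hypotheses of that work and never degenerates.

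\section{Conclusions and future prospects}\label{sec:conclusions}

Ellipticity and a relative spectral gap guarantee analyticity of an isolated eigenspace exactly on the region $\D$, which does not depend on the size or position of the cluster. An orthonormal basis extends to the same region, but every real basis may be exponentially larger than the projection.

Both sharpness results concern the worst case over a class of operators. Scalar diffusion operators form a subclass, and their maximal region may be larger than $\D$. The examples of Theorem~\ref{thm:lower} have $S=2$ and indices of order $\delta^{-2}$. We have not determined the best growth of a basis when $J$ is held fixed with $S\ge2$, in particular for the lowest eigenvalues.

\end{document}
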